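# Sign changes and a variant of compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** B. Matei and Y. Meyer proved that a function on $\mathbb T^2$ whose support has measure less than $\alpha<1/2$ is determined, among such functions, by its Fourier coefficients on a simple quasicrystal of density $2\alpha$, and is recovered by $L^1$ minimization if it is nonnegative. We give a one-page real-variable proof, valid for integrable functions with measurable supports. It consists in counting the sign changes of periodic sequences. The stability estimates, which require compact supports, are derived from the same result.

## 1. Introduction

A signal on a cyclic group of prime order with at most $q$ nonzero values is determined by any $2q$ of its Fourier coefficients, as T. Tao proved in [9]. B. Matei and Y. Meyer [6] found a continuous counterpart, in which the measure of the support replaces $q$ and the density of a set of frequencies replaces $2q$. The purpose of this note is to give a short and elementary proof of their theorem.

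We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi it)$. The distance from $t$ to $\mathbb Z$ is $\|t\|_{\mathbb T}$, and $|E|$ is the Lebesgue measure of $E$. The Fourier coefficients of $F\in L^1(\mathbb T^2)$ are $\hat F(k)=\int F(x)e(-k\cdot x)\,dx$, $k\in\mathbb Z^2$. We set $\omega=(\sqrt2,\sqrt3)$. All we use about this vector is that $k\cdot\omega\notin\mathbb Z$ for $k\ne0$.

**Definition 1.1.** *For $0<\alpha<1/2$ we set*
$$\Lambda_\alpha=\{k\in\mathbb Z^2;\ \|k\cdot\omega\|_{\mathbb T}\le\alpha\}.\tag{1.1}$$
*We denote by $M_\beta$ the collection of all $F\in L^1(\mathbb T^2)$ with $|\{F\ne0\}|\le\beta$.*

In [6] the members of $M_\beta$ must also be square integrable and supported by a compact set of measure at most $\beta$. The following statement therefore contains Theorem 1.1 of [6].

**Theorem 1.1.** *Let $0<\beta<\alpha<1/2$.*

(a) *The mapping $F\mapsto(\hat F(k))_{k\in\Lambda_\alpha}$ is injective on $M_\beta$.*

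(b) *Every nonnegative $F\in M_\beta$ is the unique minimizer of*
$$\inf\{\|u\|_1;\ u\in L^1(\mathbb T^2),\ \hat u=\hat F\text{ on }\Lambda_\alpha\}.\tag{1.2}$$

(c) *If $F\in M_\beta$ and $u\in L^1(\mathbb T^2)$ are nonnegative and $\hat u=\hat F$ on $\Lambda_\alpha$, then $u=F$.*

The three assertions come from a single fact, which concerns the sign of a function rather than its support.

**Theorem 1.2.** *Let $0<\alpha<1/2$ and let $h\in L^1(\mathbb T^2)$ be real valued, with $\hat h=0$ on $\Lambda_\alpha$. If $h$ is not zero almost everywhere, then $|\{h<0\}|\ge\alpha$.*

Here is how this compares with earlier work. Universal sampling sets were introduced by A. Olevskii and A. Ulanovskii [7]. The proof in [6] that $\Lambda_\alpha$ is such a set restricts functions to the orbits $x+n\omega$, a device that G. Kozma and N. Lev [5] call Meyer's duality principle. Assertion (a) is then obtained from the uniform distribution of these orbits, weak limits of sets of integers, and a theorem on the density of zeros of entire functions. Assertions (b) and (c) need a second argument, which builds a positive atomic measure from Beurling's interpolation theorem [2].

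Recently S. Bertolini, E. Florit-Simon, L. Liehr and M. A. Taylor [1, Theorem 1.3 and Section 6] extended (a) to integrable functions with measurable supports, so this generality in (a) is due to them. Their theorem does not address (b) or (c). The method of [1, Section 2] attaches a meromorphic function to each orbit and compares its zeros and poles by Birkhoff's ergodic theorem and Jensen's formula.

We keep the orbits, but we need no entire or meromorphic function, no density or ergodic theorem, and no sampling inequality. We replace $\omega$ by rational vectors, so that the orbits become finite, and count sign changes on them. This count survives the passage to the limit except where the function vanishes, and summing a geometric series removes the zeros.

The ingredients are classical. Lemma 2.1 is a discrete form of the Sturm–Hurwitz theorem, with the usual proof (see the introduction of A. Eremenko and D. Novikov [4], who treat Fourier integrals). The finite analogue of (b) for consecutive frequencies is well known [3]. Smoothing without creating sign changes goes back to Sturm and is used in [4], and our geometric series is one of the simplest variation-diminishing transformations in the sense of I. J. Schoenberg [8]. What we believe to be new is Theorem 1.2 and the way these ingredients combine to prove it.

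Theorem 1.2 is proved in Section 2, and Theorem 1.1 follows in a few lines in Section 3. Section 4 is not needed for these proofs. It derives the stability theorems of [6], namely Theorems 1.2, 2.1 and 4.1 there.

## 2. A proof of Theorem 1.2

The key estimate says that a function with no frequency in $\Lambda_\alpha$ often crosses zero upwards.

**Proposition 2.1.** *If $g\in L^1(\mathbb T^2)$ is real valued and $\hat g=0$ on $\Lambda_\alpha$, then the set*
$$U=\{x;\ g(x)\le0\le g(x+\omega)\}$$
*has measure at least $\alpha$.*

We first deduce Theorem 1.2. For $0<r<1$ put
$$g_r(x)=\sum_{n\ge0}r^nh(x+n\omega).\tag{2.1}$$
This series converges absolutely in $L^1$. Hence $\hat g_r=0$ on $\Lambda_\alpha$ and, almost everywhere,
$$h(x)=g_r(x)-r\,g_r(x+\omega).\tag{2.2}$$

We claim that $r$ can be chosen so that $g_r\neq0$ almost everywhere. Let $Z$ be the set of $x$ such that $h(x+n\omega)=0$ for all $n\ge0$. Since $Z+\omega\subset Z$, these two sets agree up to a null set. Thus $(1-e(k\cdot\omega))\hat{\mathbf 1}_Z(k)=0$ for all $k$, and $\mathbf 1_Z$ is constant almost everywhere. As $h\ne0$, we get $|Z|=0$. So for almost every $x$, (2.1) is a nonzero power series in $r$ that converges on $(0,1)$, and it has at most countably many zeros there. Fubini's theorem gives the claim.

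Fix such an $r$ and apply Proposition 2.1 to $g_r$. At almost every point of $U$ we have $g_r(x)<0\le g_r(x+\omega)$, so $h(x)<0$ by (2.2). Therefore $|\{h<0\}|\ge|U|\ge\alpha$, which is Theorem 1.2.

Proposition 2.1 is a limit of the following finite statement.

**Lemma 2.1.** *Let $(s(n))_{n\in\mathbb Z}$ be a real sequence of period $q$ such that $\sum_{n=1}^qs(n)e(mn/q)=0$ for every integer $m$ with $|m|\le\alpha q$. Then $s(n)\le0\le s(n+1)$ for more than $\alpha q$ values of $n\in\{1,\dots,q\}$.*

This is clear if $s=0$. Otherwise, list the $n\in\{1,\dots,q\}$ for which exactly one of $s(n)$, $s(n+1)$ is negative. By periodicity they form a list $n_1,\dots,n_{2N}$ of even length, and $N$ of them satisfy $s(n)<0\le s(n+1)$. The product
$$Q(t)=\prod_{i=1}^{2N}\sin\frac{\pi(t-n_i-1/2)}{q}$$
(equal to $1$ if $N=0$) is a linear combination of the $e(mt/q)$ with $|m|\le N$. It vanishes at no integer, and for $1\le n\le q$ it changes sign between $n$ and $n+1$ exactly when $n$ is on the list. The numbers $s(n)Q(n)$, $1\le n\le q$, are therefore all nonnegative or all nonpositive, and they are not all zero. Their sum is not zero, which forces $N>\alpha q$. The lemma is proved.

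We now prove Proposition 2.1. The Fejér means $P_j$ of $g$ are real trigonometric polynomials that tend to $g$ in $L^1$. The finitely many frequencies $k$ of $P_j$ satisfy $\|k\cdot\omega\|_{\mathbb T}>\alpha$. These inequalities are strict, so they still hold when $\omega$ is replaced by a suitable $\omega_j\in\mathbb Q^2$ with $|\omega_j-\omega|<1/j$. Set
$$U_j=\{x;\ P_j(x)\le0\le P_j(x+\omega_j)\},$$
and let $q$ be a common denominator of the coordinates of $\omega_j$.

For every $x$, the sequence $s(n)=P_j(x+n\omega_j)$ is a linear combination of sequences $e(ln/q)$ with $l\in\mathbb Z$ and $\|l/q\|_{\mathbb T}>\alpha$. Lemma 2.1 applies and gives
$$\sum_{n=1}^q\mathbf 1_{U_j}(x+n\omega_j)>\alpha q.\tag{2.3}$$
Integrating in $x$, we obtain $|U_j|>\alpha$.

Finally, $P_j\to g$ and $P_j(\cdot+\omega_j)\to g(\cdot+\omega)$ in $L^1$. After passing to a subsequence, both limits hold almost everywhere. The points that lie in infinitely many $U_j$ form a set of measure at least $\alpha$, and almost all of them lie in $U$. This proves Proposition 2.1.

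## 3. Completion of the proof of Theorem 1.1

For (c), put $h=u-F$. The set $\{h<0\}$ is contained in $\{F\ne0\}$, so its measure is less than $\alpha$. Theorem 1.2 gives $h=0$.

Assertion (b) reduces to (c), as in [6]. Since $0\in\Lambda_\alpha$, every competitor $u$ in (1.2) satisfies
$$\|u\|_1\ge\operatorname{Re}\hat u(0)=\hat F(0)=\|F\|_1.$$
Equality forces $u\ge0$, and then $u=F$.

Assertion (a) follows by applying to the difference of two members of $M_\beta$ the implication
$$f\in L^1(\mathbb T^2),\quad\hat f=0\text{ on }\Lambda_\alpha,\quad|\{f\ne0\}|<2\alpha\quad\Longrightarrow\quad f=0.\tag{3.1}$$
To prove it, let $h$ be the real or the imaginary part of $f$. Since $\Lambda_\alpha=-\Lambda_\alpha$, we have $\hat h=0$ on $\Lambda_\alpha$. One of the disjoint sets $\{h<0\}$ and $\{h>0\}$ has measure less than $\alpha$, and Theorem 1.2, applied to $h$ or $-h$, gives $h=0$. The proof of Theorem 1.1 is complete.

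## 4. $l^p$ and $L^p$ estimates

For compact supports, uniqueness implies stability by general arguments. For an arc $I\subset\mathbb T$ we write $\Lambda_I=\{k\in\mathbb Z^2;\ k\cdot\omega\in I\}$. We denote by $\varphi_\varepsilon$ a smooth nonnegative function of integral $1$ supported by the disc $B(0,\varepsilon)$. The measure of the $\varepsilon$-neighbourhood of a compact set $K$ tends to $|K|$ as $\varepsilon\to0$.

The next statement is Theorem 4.1 of [6].

**Theorem 4.1.** *Let $K\subset\mathbb T^2$ be compact and let $I$ be an arc with $|K|<|I|$. There is a constant $C=C(K,I)$ such that, for $1\le p\le\infty$ and every distribution $F$ supported by $K$ with $\hat F\in l^p(\mathbb Z^2)$,*
$$\|\hat F\|_{l^p(\mathbb Z^2)}\le C\|\hat F\|_{l^p(\Lambda_I)}.\tag{4.1}$$
*If the complement of $K$ contains disjoint discs of areas larger than $w_1,w_2,\dots>0$, where $\sum w_j>1-|I|$, then $C$ can be chosen to depend only on $(w_j)$ and $I$.*

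We begin with the qualitative version.

**Lemma 4.1.** *Let $K$ be compact and let $J$ be an arc with $|K|<|J|$. A distribution $S$ supported by $K$ with $\hat S=0$ on $\Lambda_J$ is zero.*

Indeed, choose $\alpha$ with $|K|<2\alpha<|J|$. The points $k\cdot\omega$ are dense in $\mathbb T$, so $k_0\cdot\omega+[-\alpha,\alpha]\subset J$ for some $k_0$. For small $\varepsilon$, (3.1) applies to $(e(-k_0\cdot x)S)*\varphi_\varepsilon$. Letting $\varepsilon\to0$ gives $S=0$.

We now prove Theorem 4.1. Take arcs $J_1,\dots,J_M$ with equally spaced centres and a common length strictly between $|K|$ and $|I|$. If $M$ is large, then for every $t\in\mathbb T$ one of the arcs $t-J_i$ lies in $I$.

Consider the sums $P+V$, where $P$ is a trigonometric polynomial with frequencies in $\Lambda_{J_i}$ and $V$ is smooth and vanishes near $K$. They are dense in the space of absolutely convergent Fourier series. Indeed, a continuous functional that annihilates them is a distribution supported by $K$ whose coefficients vanish on $\Lambda_{-J_i}$, and it is zero by Lemma 4.1. We can therefore write
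$$1=P_i+V_i+R_i,\qquad\|\hat R_i\|_{l^1}\le\frac1{2M}.$$
The function $R_i$ is smooth and $F=P_iF+R_iF$, that is,
$$\hat F(k)=\sum_{l\in\Lambda_{J_i}}\hat P_i(l)\hat F(k-l)+\sum_{l\in\mathbb Z^2}\hat R_i(l)\hat F(k-l).$$
Given $k$, choose $i$ with $k\cdot\omega-J_i\subset I$. The first sum then involves only values of $\hat F$ on $\Lambda_I$. With $a=\sum_i|\hat P_i|$ and $b=\sum_i|\hat R_i|$ we obtain
$$|\hat F|\le a*(\mathbf 1_{\Lambda_I}|\hat F|)+b*|\hat F|.$$
Since $\|b\|_{l^1}\le1/2$, Young's inequality gives (4.1) with $C=2\|a\|_{l^1}$.

For the last assertion, fix $N$ with $w_1+\dots+w_N>1-|I|$. Let $K'$ be the union of the closed squares of a grid of mesh $\delta$ that meet $K$. Then $K'$ misses the first $N$ discs once their radii are reduced by $2\delta$. Hence $|K'|<|I|$ for some $\delta$ depending only on $(w_j)$ and $I$. There are finitely many such sets $K'$, and we take the largest of their constants. This proves Theorem 4.1.

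The case $p=2$ is the sampling half of Theorem 2.1 of [6]. The interpolation half follows by taking complements, as in [6]. Let $\Omega$ be open with $|\Omega|>|I|$, let $K=\mathbb T^2\setminus\Omega$, and let $f\in L^2$ have its frequencies in $\Lambda_I$. The coefficients of $\mathbf 1_Kf$ and $-\mathbf 1_\Omega f$ agree on $\Lambda_{\mathbb T\setminus I}$. So (4.1), for the arc $\mathbb T\setminus I$, gives $\|f\|_2\le(1+C)\|f\|_{L^2(\Omega)}$.

We turn to noisy data. The case $p=\infty$ of the following result is Theorem 1.2 of [6], where the case $p=2$ was left open.

**Theorem 4.2.** *Let $K$ be compact with $|K|<\alpha<1/2$. There is a constant $C=C(K,\alpha)$ with the following property. If $1\le p\le\infty$, $R\in L^p(\mathbb T^2)$, $u,F\in L^1(\mathbb T^2)$ are nonnegative, $F$ is supported by $K$, and $\hat u=\hat F+\hat R$ on $\Lambda_\alpha$, then $\|u-F\|_p\le C\|R\|_p$.*

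We may replace $R$ by its real part. By enlarging $K$ slightly, convolving with $\varphi_\varepsilon$ and letting $\varepsilon\to0$ at the end, we may also assume that $u$, $F$ and $R$ are smooth. The real function $h=u-F-R$ satisfies $\hat h=0$ on $\Lambda_\alpha$ and $h\ge-|R|$ outside $K$. We claim that there is a constant $A=A(K,\alpha)$ such that all smooth pairs $h,R$ with these two properties satisfy, for every $x$,
$$|h(x)|\le\sum_{n\in\mathbb Z}\frac{\frac18|h(x+n\omega)|+A|R(x+n\omega)|}{1+n^2}.\tag{4.2}$$
Since $\sum(1+n^2)^{-1}<4$, this gives $\|h\|_p\le8A\|R\|_p$, and the theorem follows.

To prove (4.2) we use weak limits, in the manner of Beurling [2]. If it fails for every $A=j$, there are $h_j$, $R_j$, $x_j$ with $|h_j(x_j)|=1$ and
$$|h_j(x_j+n\omega)|\le8(1+n^2),\qquad|R_j(x_j+n\omega)|\le(1+n^2)/j.$$
Along a subsequence, $x_j\to x$ and $h_j(x_j+n\omega)\to a_n$ for every $n$. We have $|a_0|=1$, and $a_n\ge0$ whenever $x+n\omega\notin K$.

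Choose $\delta>0$ with $|K|<\alpha-\delta$. Let $\theta(t)=\sum c_ne(nt)$ be smooth and supported by $[-\delta,\delta]$, with $c_n\ge0$ and $c_0>0$. The autocorrelation of a nonnegative bump function will do. For $k\in\Lambda_{\alpha-\delta}$,
$$\sum_nc_nh_j(x_j+n\omega)e(-nk\cdot\omega)=\sum_{l\notin\Lambda_\alpha}\hat h_j(l)e(l\cdot x_j)\,\theta((l-k)\cdot\omega)=0.$$
Let $\mu$ be the real measure with mass $c_na_n$ at $x+n\omega$, $n\in\mathbb Z$. Since $c_n$ decays rapidly, dominated convergence shows that $\hat\mu=0$ on $\Lambda_{\alpha-\delta}$. Moreover $\mu$ is nonnegative outside $K$. Theorem 1.2, with $\alpha-\delta$ in place of $\alpha$, gives $\mu*\varphi_\varepsilon=0$ for small $\varepsilon$, so $\mu=0$. This contradicts $\mu(\{x\})=c_0a_0\ne0$, and Theorem 4.2 is proved.

The proofs apply without change on $\mathbb T^d$ to any $\omega$ such that $1,\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. By [6, Lemma 6.3], Theorem 1.1 fails for $\beta>\alpha$. Our argument does not decide the limiting case $\beta=\alpha$.

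## References

[1] BERTOLINI, S., FLORIT-SIMON, E., LIEHR, L. AND TAYLOR, M. A.: Universal completeness of exponentials. Preprint, arXiv:2609.20805, 2026.

[2] BEURLING, A.: *The collected works of Arne Beurling*, Vol. **2**, 341–365. Birkhäuser, 1989.

[3] DONOHO, D. L. AND TANNER, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* **102** (2005), 9446–9451.

[4] EREMENKO, A. AND NOVIKOV, D.: Oscillation of Fourier integrals with a spectral gap. *J. Math. Pures Appl.* **83** (2004), 313–365.

[5] KOZMA, G. AND LEV, N.: Exponential Riesz bases, discrepancy of irrational rotations and BMO. *J. Fourier Anal. Appl.* **17** (2011), 879–898.

[6] MATEI, B. AND MEYER, Y.: A variant of compressed sensing. *Rev. Mat. Iberoam.* **25** (2009), no. 2, 669–692.

[7] OLEVSKII, A. AND ULANOVSKII, A.: Universal sampling and interpolation of band-limited signals. *Geom. Funct. Anal.* **18** (2008), no. 3, 1029–1052.

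[8] SCHOENBERG, I. J.: Über variationsvermindernde lineare Transformationen. *Math. Z.* **32** (1930), 321–328.

[9] TAO, T.: An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* **12** (2005), no. 1, 121–127.
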